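# A Bit of Greed Is Too Much: How Far Committed Q-Learning Can Adapt Its Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Committed Q-learning (Eberhard, Vernade and Muehlebach, 2026) finds an optimal reactive policy in every rewire-robust environment, under any fixed behavior policy that explores. In practice, the behavior is computed from the current Q-table. We show that the guarantee does not survive this feedback, however weak it is. For ε-greedy exploration at any constant rate, and for Boltzmann exploration at any temperature, we construct a generalized rewire-robust environment with returns in $[0,1]$ and optimal return at least $1-\delta$ in which, from some time on, *every* greedy policy has return at most $\delta$. This happens with probability at least $1-\delta$ for small step sizes, and with positive probability for all admissible step sizes. We also prove a matching positive result. The guarantee holds if the behavior changes by $o(\alpha_t)$ per step, where $\alpha_t$ is the step size, and it fails for changes of $\beta\alpha_t$, for every $\beta>0$. Quasi-Markov and $q_\star$-realizable environments tolerate arbitrary adaptation.

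## 1 Introduction

A reinforcement learning agent usually acts on what it has learned so far. In a Markov decision process, this does not affect the limit of Q-learning, as long as the agent keeps exploring (Tsitsiklis, 1994). When several states share one feature, the limit depends on the behavior policy, because the behavior determines how these states are weighted.

Eberhard et al. (2026) found a condition under which this dependence is harmless. An environment is *rewire-robust* if optimal reactive policies remain optimal when one undoes a change in how features are entered. In such an environment, their Committed Q-learning algorithm finds an optimal policy under every fixed exploring behavior. Their theorem keeps the behavior fixed, while their experiment uses ε-greedy exploration. The restriction looks technical: if every behavior leads to the right policy, then moving between behaviors should do so too. In this paper, we show that the restriction is essential.

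```
       ┌─ a ─ win w.p. 1/2,  else one of M² slow relays ─┐
  c ───┤                                                 ├──→ w ──→ aggregated feature
       └─ b ─ lose w.p. 1/4, else one of M fast relays  ─┘
```
*Figure 1. A cell. Winning pays 1 and losing pays 0. All relays and the junction $\mathtt w$ are fully observed.*

Consider the cell in Figure 1. If the junction $\mathtt w$ has value $v\in[0,1]$, then action $\mathtt a$ is worth $\frac12+\frac12v$ and action $\mathtt b$ is worth $\frac34v$. A rewiring can change $v$, but $\mathtt a$ is always better by at least $\frac14$. Now suppose that the *estimate* of $v$ jumps from $0$ to $1$. The relays behind $\mathtt b$ are fewer, so each is updated more often. For a while, the table shows $\frac12$ for $\mathtt a$ and $\frac34$ for $\mathtt b$. These two numbers do not occur together in any rewiring.

Under a fixed behavior, such an error dies out. Our main idea is that an adaptive behavior can pass it on first. We arrange many cells in a ring. A slight preference for $\mathtt b$ in one cell changes how an aggregated feature is entered, and this raises the estimate of $v$ in the next cell. The error travels around the ring forever, and it leaves each cell before the slow relays can react.

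## 2 Preliminaries

We use the setting of Eberhard et al. (2026). An environment $\mathcal E$ has finite sets of states $\mathcal X$ and actions $\mathcal U$, a terminal state, an initial distribution $p_0$, and transition probabilities $T_u(x'\mid x)$. The agent sees only the feature $\varphi(x)\in\mathcal Z$. It receives the reward $r(z')$ on each transition to a state with feature $z'$. The terminal state has its own feature $z^\bot$, with reward $0$.

An *option* is a distribution over actions, and $\Omega$ is a finite set of options. A *reactive policy* is a map $\rho:\mathcal Z\to\Omega$. It is *optimal* if its expected total reward $J(\rho)$ is maximal among reactive policies.

A *generalized rewiring* of $\mathcal E$ is an environment with the same states, features and rewards that preserves

1. the distribution of the initial feature,
2. the distribution of the next feature, given any state and action, and
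3. the transition probabilities between states of the same feature.

It is a *rewiring* if, in addition, each of its entrance distributions into a feature lies in the span of those of $\mathcal E$. The environment is *(generalized) rewire-robust* if every optimal policy of every (generalized) rewiring is optimal in $\mathcal E$.

The environment is *quasi-Markov* if each feature $z$ is always entered with the same distribution $\sigma_z$, including at the start of an episode. It is *$q_\star$-realizable* if the solution $q_\star(x,u)$ of the underlying Bellman optimality equation depends on $x$ only through $\varphi(x)$. When we use this last condition, $\Omega$ is the set of deterministic actions.

**Notation.** A *window* is a set of consecutive steps $I=[t_0,t_1)$, and its length is $|I|\doteq\sum_{t\in I}\alpha_t$. The *weight* of a set of steps is likewise the sum of their step sizes. We write $N_I(x,\omega,x')$ for the weight of the steps in $I$ that move from $x$ to $x'$ under option $\omega$, and we drop arguments to denote marginals. For a table $Q$, we put $V(z)\doteq\max_\omega Q(z,\omega)$ and $V(z^\bot)\doteq0$. The letter $C$ denotes constants that depend only on the environment and on the number $\varepsilon$ below.

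## 3 Main results

We study Committed Q-learning with one change. The behavior $\pi_t:\mathcal Z\to\Delta_\Omega$ at step $t$ may depend on everything that the agent has observed, and on its own randomness.

> **Algorithm 1.** Set $Q_0=0$ and draw $x_0\sim p_0$. At step $t=0,1,\dots$, with $z_t=\varphi(x_t)$:
> 1. If an episode has just begun or the feature has just changed, draw $\omega_t\sim\pi_t(z_t)$, and call the step *fresh*. Otherwise, keep $\omega_t=\omega_{t-1}$.
> 2. Play an action drawn from $\omega_t$, move to $x'_t$, and observe $z'_t=\varphi(x'_t)$.
> 3. Add $\alpha_t\{Y_t-Q_t(z_t,\omega_t)\}$ to the entry $(z_t,\omega_t)$, where $Y_t\doteq r(z_t')+V_t(z_t')$ is the *target*.
> 4. Set $x_{t+1}=x_t'$, or draw $x_{t+1}\sim p_0$ if $x_t'$ is terminal.

**Assumption 3.1.** Every reactive policy terminates almost surely from every state, and the algorithm can reach every feature.

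**Assumption 3.2.** There is an $\varepsilon>0$ such that $\pi_t(\omega\mid z)\ge\varepsilon$ for all $t$, $z$ and $\omega$.

**Assumption 3.3.** The step sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

For a fixed behavior $\pi$, let $\mu_\pi$ be the stationary distribution of $(x_t,\omega_t,x'_t)$, and let $Q^\pi$ solve
$$Q(z,\omega)=\mathbb E_{\mu_\pi}[\,r(z')+V(z')\mid z,\omega\,].\tag{1}$$
Our starting point is the following result.

**Theorem 3.4** (Eberhard et al., 2026, Theorem 3.5 and its proof). *Under Assumption 3.1, with a fixed behavior $\pi>0$ and step sizes $\alpha_t=A/(t+B)$, we have $Q_t\to Q^\pi$ almost surely. If $\mathcal E$ is rewire-robust, every greedy policy of $Q^\pi$ is optimal. Generalized rewire-robust, quasi-Markov and $q_\star$-realizable environments are rewire-robust. If $\mathcal E$ is quasi-Markov, $Q^\pi$ does not depend on $\pi$.*

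Our counterexample has two actions, which are also its options. It defeats every behavior that has the following weak preference for the better-looking action.

**Definition 3.5.** Let $\Omega=\{\mathtt a,\mathtt b\}$. An action *leads by $\eta$* at a feature if its entry exceeds that of the other action by at least $\eta$. A behavior is *$(\eta,\theta,D)$-exploiting* if $\pi_t(u\mid z)\ge\frac12+\theta$ whenever $u$ leads by $\eta$ at $z$ in all tables $Q_s$ with $s\le t$ and $|[s,t)|\le D$.

The tilt $\theta$ may be tiny, and the delay $D$ allows the behavior to use an old table. Apart from Assumption 3.2, nothing is required when neither action has held a lead.

**Theorem 3.6.** *Let $\varepsilon,\theta,\delta\in(0,\frac12)$ and $D\ge0$, and put $\eta\doteq\varepsilon^4/45000$. There are a constant $c_0>0$ and a two-action environment $\mathcal E$ satisfying Assumption 3.1 such that the following hold.*

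*(a) $\mathcal E$ is generalized rewire-robust, its returns lie in $\{0,1\}$, and $\max_\rho J(\rho)\ge1-\delta$.*

*(b) Under Assumptions 3.2 and 3.3, for every $(\eta,\theta,D)$-exploiting behavior, the event*
$$\text{for all large }t,\text{ every greedy policy }\rho\text{ of }Q_t\text{ has }J(\rho)\le\delta\tag{2}$$
*has positive probability. If $\sum_t\alpha_t^2\le c_0$, it has probability at least $1-\delta$.*

*Proof.* See Section 5. ∎

The theorem covers ε-greedy exploration with any rates bounded away from $0$ and $1$. It also covers the Boltzmann behavior $\pi_t(u\mid z)\propto e^{\beta Q_t(z,u)}$ for every $\beta>0$. All entries stay in $[0,1]$ in our environment, so we can take $\varepsilon=1/(1+e^\beta)$ and $\theta=1/(1+e^{-\beta\eta})-\frac12$.

We now turn to the adaptation that is safe. Call a sequence of steps $t_k\to\infty$ *settled* if, for every $S<\infty$,
$$\max\{\|\pi_t-\pi_{t_k-1}\|_\infty: t<t_k,\ |[t,t_k)|\le S\}\to0 .$$

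**Theorem 3.7.** *Let $\mathcal E$ be rewire-robust, and let Assumptions 3.1–3.3 hold. Almost surely, the following are true.*

*(a) Along every settled sequence, $Q_{t_k}-Q^{\pi_{t_k-1}}\to0$, and every greedy policy of $Q_{t_k}$ is optimal for large $k$.*

*(b) If $\mathcal E$ is quasi-Markov or $q_\star$-realizable, then $Q_t$ converges and its greedy policies are optimal for large $t$, however the behavior is adapted.*

*Proof.* See Appendix B. ∎

Together, the two theorems locate the limit of Theorem 3.4.

**Corollary 3.8.** *Let $\alpha_t=A/(t+B)$ with $0<A\le B$, and let Assumptions 3.1 and 3.2 hold. Say that a behavior fails if, for every $\delta\in(0,\frac12)$, the event (2) has positive probability in some environment satisfying Theorem 3.6(a).*

*(i) If $\|\pi_{t+1}-\pi_t\|_\infty=o(\alpha_t)$, the greedy policies are almost surely eventually optimal in every rewire-robust environment. For every $\beta>0$, there is a behavior that fails while satisfying $\|\pi_{t+1}-\pi_t\|_\infty\le\beta\alpha_t$.*

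*(ii) Suppose that the behavior is recomputed only at given times $t_1<t_2<\cdots$. If $t_{k+1}/t_k\to\infty$, the greedy policies at these times are almost surely eventually optimal in every rewire-robust environment. If $t_{k+1}/t_k$ is bounded, ε-greedy and Boltzmann exploration both fail.*

*Proof.* In the two positive statements, the relevant sequence is settled. For the negative part of (i), use Boltzmann exploration. One entry moves by at most $\alpha_t$ per step, so the behavior moves by at most $\beta\alpha_t/4$. For the negative part of (ii), a bounded ratio makes the lengths $|[t_k,t_{k+1})|$ bounded, so the behavior is exploiting with a finite $D$. ∎

## 4 Averaged behaviors

An exploiting behavior need not be continuous in the table, or even a function of it. We therefore compare each window of the actual run with a stationary run.

Let $\Lambda$ be the compact set of maps $\lambda:\mathcal X\to\Delta_\Omega$ with $\lambda(\omega\mid x)\ge\varepsilon$. If fresh options are drawn from $\lambda(x_t)$, then $(x_t,\omega_t)$ is a Markov chain, with transition matrix $P_\lambda$. Its set of reachable pairs does not depend on $\lambda$. It is irreducible on this set, since repeating the current option leads to a restart by Assumption 3.1. Its stationary distribution $\mu_\lambda$ is therefore positive on reachable pairs and continuous in $\lambda$. We extend $\mu_\lambda$ to triples $(x,\omega,x')$ using the transition probabilities.

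**Definition 4.1.** The *averaged behavior* $\lambda_I\in\Lambda$ of a window $I=[t_0,t_1)$ assigns to $x$ the $\alpha_t$-weighted average of $\pi_t(\varphi(x))$ over the fresh steps $t\in I$ with $x_t=x$. If there is no such step, it assigns $\pi_{t_0}(\varphi(x))$.

The averaged behavior can depend on the hidden state, although no $\pi_t$ does.

A *noise sum* is a martingale whose $t$-th increment is at most $\alpha_t$ in absolute value. We use only finitely many. Let $\zeta_t$ be $\alpha_t$ plus the supremum of their absolute changes over windows that begin at or after $t$. The martingale convergence theorem and Doob's inequality give
$$\zeta_t\to0\ \text{ almost surely},\qquad \mathbb E\,\zeta_0^2\le C\sum_t\alpha_t^2.\tag{3}$$

**Lemma 4.2.** *Under Assumptions 3.1–3.3, every window $I=[t_0,t_1)$ satisfies*
$$\bigl|N_I(x,\omega,x')-|I|\,\mu_{\lambda_I}(x,\omega,x')\bigr|\le C\zeta_{t_0}.$$

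*Proof.* Write $\approx$ for equality up to $C\zeta_{t_0}$. Given the past up to $(x_t,\omega_t)$, let $P^{\rm new}(x\mid x_t,\omega_t)$ be the probability that $x_{t+1}=x$ and step $t+1$ is fresh. Define $P^{\rm old}$ in the same way for steps that are not fresh. Neither kernel depends on the behavior.

We use two operations on weighted sums of indicators. Shifting the indicators by one step changes the sum by at most $\alpha_{t_0}$, because the step sizes are nonincreasing. Replacing the indicators by their conditional expectations changes it by an increment of a noise sum.

Let $E_I(x)$ be the weight of the fresh steps at $x$. The two operations give
$$E_I(x)\approx\sum_{x_-,\omega_-}N_I(x_-,\omega_-)P^{\rm new}(x\mid x_-,\omega_-).$$
By Definition 4.1, the fresh steps at $(x,\omega)$ have weight $\approx\lambda_I(\omega\mid x)E_I(x)$. The other steps at $(x,\omega)$ have weight $\approx\sum_{x_-}N_I(x_-,\omega)P^{\rm old}(x\mid x_-,\omega)$.

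Adding these, and viewing $N_I$ as a row vector over pairs, we get $N_I\approx N_IP_\lambda$ with $\lambda=\lambda_I$. Since $N_I\mathbf 1=|I|$,
$$(N_I-|I|\mu_\lambda)(\mathrm{Id}-P_\lambda+\mathbf 1\mu_\lambda)\approx0.$$
The matrix is invertible by irreducibility, and its inverse is bounded on $\Lambda$ by compactness. This proves the claim for pairs. Replacing the indicator of $x_t'=x'$ by its conditional expectation proves it for triples. ∎

## 5 Proof of Theorem 3.6

We first build the environment and prove that it is robust. We then show that its frequently visited features act as a control circuit for the fast relays, and that this circuit sends a pulse around the ring. Finally, we show that the slow relays never catch up.

### The environment

Set
$$\kappa\doteq\frac{\varepsilon^2}3,\qquad \Delta\doteq\frac\kappa{100},\qquad \xi\doteq\frac\eta{20},\qquad n\doteq\Bigl\lceil\frac{210}{\kappa^2\eta}\Bigr\rceil,\qquad R\doteq2n,$$
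so that $\eta=\kappa\Delta/50$. Choose integers $M$ and then $L$ with
$$e^{-\kappa M\xi}+\frac9{\kappa M}\le\xi,\qquad Re^{-2\theta^2L}\le\frac1M.\tag{4}$$
Three further parameters $\nu$, $K$ and $\gamma$ are fixed below.

There are $R$ cells, indexed modulo $R$. A vector $o\in\{0,1\}^R$ has *head* $i$ if $o_i=1$ and $o_{i+1}=\dots=o_{i+n}=0$. Since $R=2n$, there is at most one head. Define $f_i(o)\doteq1$ if $o$ has head $i$ or $i-1$, or if $o=0$ and $i=1$. Otherwise, $f_i(o)\doteq0$.

The only reward is $1$, paid on entering a goal state, after which the episode ends. To *win* is to move to the goal. To *lose* is to move directly to the terminal state. In the following list, the two actions have the same effect unless they are described separately.

- **Main road.** There is a path $\mathtt l_1,\dots,\mathtt l_K,\mathtt e_1,\dots,\mathtt e_R$. Action $\mathtt b$ loses. Action $\mathtt a$ wins with probability $\gamma$ and otherwise advances. Advancing from $\mathtt e_R$ wins.
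- **Cells.** For each $i$, there is a copy of Figure 1, with a state $\mathtt c_i$, $M^2$ slow relays, $M$ fast relays and a junction $\mathtt w_i$. Relays are chosen uniformly. The junction moves to a state $\mathtt y_i^*$, which loses.
- **Probe.** There is a state for each word over $\{\mathtt a,\mathtt b\}$ of length $d<RL$. With probability $\frac23$, action $\mathtt a$ wins and action $\mathtt b$ loses. With probability $\frac13$, the action is appended to the word, and this letter counts as a vote in cell $d \bmod R$. When the length reaches $RL$, let $o_i=1$ if more than half of the $L$ votes in cell $i$ are $\mathtt b$, and $o_i=0$ otherwise. The next state is then $\mathtt y_i^{f_i(o)}$, for a uniformly random $i$.
- **Loops.** For $v\in\{0,1\}$, the state $\mathtt y_i^v$ moves to $\mathtt h_i^v$. This state loses with probability $1/(3^{RL}RM^2)$ and otherwise returns to $\mathtt y_i^v$.
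- **Anchors.** The state $\mathtt h^1$ wins and the state $\mathtt h^0$ loses.
- **Start.** Every episode begins in one state. It moves to each $\mathtt c_i$ with probability $M\nu$, to each fast relay with probability $\nu$, to each slow relay with probability $\nu/M$, to the empty word with probability $\nu$, and to each $\mathtt h^v$ with probability $RM^3\nu$. Otherwise it moves to $\mathtt l_1$.

There are three kinds of aggregated features:

- the *cell feature* $z_i$ contains $\mathtt c_i$, $\mathtt e_i$, and the words of length $d\equiv i\pmod R$;
- the *signal feature* $y_i$ contains $\mathtt y_i^0$, $\mathtt y_i^1$ and $\mathtt y_i^*$;
- the *anchor feature* $h_v$ contains $\mathtt h^v$ and $\mathtt h_1^v,\dots,\mathtt h_R^v$.

Every other state has its own feature. The feature changes at every step, so Algorithm 1 coincides with ordinary Q-learning here. The entries of the goal stay at $0$, and all other entries and targets stay in $[0,1]$.

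The *traffic* of a set of states under $\lambda\in\Lambda$ is its expected number of visits per episode, divided by $\nu$. If $(1-\varepsilon)^K\le\nu$, then each $\mathtt e_i$ has traffic at most $1$. The probe has traffic at most $\frac32$, and it is completed with probability $3^{-RL}$ whatever actions are taken. This gives the following table, for every $\lambda\in\Lambda$.

| States | Traffic |
|---|---|
| $\mathtt c_i$ | $M$ |
| the rest of $z_i$ | at most $3$ |
| one fast relay | in $[1,2]$ |
| one slow relay | in $[1/M,2/M]$ |
| each of $\mathtt w_i$ and $\mathtt y_i^*$ | in $[2M,3M]$ |
| $\mathtt y_i^v$ | $M^2\,\mathbb P_\lambda\{f_i(o)=v\mid\text{the probe is completed}\}$ |
| $\mathtt h^v$ | $RM^3$ |
| the rest of $h_v$ | at most $RM^2$ |

Choose $\nu>0$ so small that $\nu(D+1)\le\xi$, that the start leads to $\mathtt l_1$ with probability at least $1-\delta/2$, and that the bounds in the table add up to at most $1/\nu$ over all listed states. Then choose $K$ with $(1-\varepsilon)^K\le\nu$, and set $\gamma\doteq\delta/(2K+2R)$.

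**Lemma 5.1.** *The environment satisfies Assumption 3.1 and Theorem 3.6(a).*

*Proof.* Fix a generalized rewiring, which may be $\mathcal E$ itself. Every cycle of features passes through a cell feature or an anchor feature. From each state of these features, either action wins or loses at once with positive probability. So every policy terminates, and all values lie in $[0,1]$. Every feature of $\mathcal E$ is reachable by construction.

Call $\mathtt l_1,\dots,\mathtt l_K$ and $z_1,\dots,z_R$ the *decision features*. We claim that $\mathtt a$ has a strictly larger action value than $\mathtt b$ in each of their states, for any continuation policy $\rho$.

- On the main road, the two values are at least $\gamma$ and exactly $0$.
- In the probe, they are at least $\frac23$ and at most $\frac13$.
- At $\mathtt c_i$, they are $\frac12+\frac12v$ and $\frac34v$, where $v$ is the value of $\mathtt w_i$. The relays and the junction have their own features, so the rewiring cannot change how they are entered.

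By the performance difference identity, switching from $\mathtt b$ to $\mathtt a$ at a decision feature strictly improves any policy that visits it. Every policy visits $\mathtt l_1$ and all the $z_i$. It visits $\mathtt l_{k+1}$ if it plays $\mathtt a$ at $\mathtt l_1,\dots,\mathtt l_k$. Hence every optimal policy of the rewiring plays $\mathtt a$ at all decision features.

In $\mathcal E$, the action has no effect at the remaining features. All policies that play $\mathtt a$ at the decision features therefore have the same return in $\mathcal E$, and so they are all optimal. They win whenever they enter the main road. ∎

### The circuit

We measure time by the *clock* $\tau_t\doteq\nu\sum_{s<t}\alpha_s$. The table at a clock time $\tau\in[\tau_t,\tau_{t+1})$ is $Q_t$. The *rate* of a set of state-action pairs under $\lambda$ is its $\mu_\lambda$-probability divided by $\nu$. By Lemma 4.2, its weight in a window $I$ is its rate under $\lambda_I$ times the elapsed clock time, up to $C\zeta_0$.

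Under any $\lambda\in\Lambda$, the expected episode length lies between $1$ and $3+1/\varepsilon\le3/\varepsilon$. Stationary probabilities are expected visits divided by this length. Hence
$$\kappa\cdot\operatorname{traffic}(x)\le\operatorname{rate}(x,u)\le\operatorname{traffic}(x).\tag{5}$$

The *mean target* of $(x,u)$ at step $t$ is $\bar Y_t(x,u)\doteq\sum_{x'}T_u(x'\mid x)\{r(\varphi(x'))+V_t(\varphi(x'))\}$. For each $(x,u)$, we include among the noise sums the sum of $\alpha_t\{Y_t-\bar Y_t(x,u)\}$ over the visits to $(x,u)$.

Fix $\zeta>0$ so small that each of the finitely many error terms $C\zeta$ below is at most $1/M$. Until the end of Lemma 5.5, we work on the event $\{\zeta_0\le\zeta\}$, and all arguments are deterministic.

**Lemma 5.2.** *Let $Q(\tau)$ be the entry $(z,u)$ at clock time $\tau$, and let $S$ be a set of states with feature $z$. Suppose that, under the averaged behavior of every window within $[\tau,\tau')$, action $u$ has rate at least $m>0$ in $S$ and at most $m'$ in the rest of $z$. If the mean targets of $u$ in $S$ are at most $c\in[0,1]$ during $[\tau,\tau')$, then*
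$$Q(\tau')-c\le e^{-m(\tau'-\tau)}(Q(\tau)-c)_++\frac{m'}m+\frac1M .$$
*The symmetric lower bound also holds.*

*Proof.* See Appendix B. ∎

By the table and (5), we can take $m\ge\kappa M$ and $m'/m\le8/(\kappa M)$ when $S$ is $\{\mathtt c_i\}$, $\{\mathtt w_i\}$ or $\{\mathtt h^v\}$. The same holds for $S=\{\mathtt y_i^v\}$ if a completed probe gives $f_i(o)=v$ with probability at least $1-1/M$ under the averaged behaviors. Indeed, $S$ then has traffic at least $M^2/2$, and the rest of $y_i$ has traffic at most $4M$. In all four cases, (4) gives the following rule.

> **(★)** If the mean targets in $S$ lie in $[c_-,c_+]$ during $[\tau-\xi,\tau)$, then the entry lies in $[c_--\xi,c_++\xi]$ at time $\tau$.

In particular, $|V(h_v)-v|\le\xi$ from time $\xi$ on.

Let $q_i(\tau)$ be the average of $V$ over the fast relays of cell $i$. An entry moves by at most the weight of its updates, so
$$|q_i(\tau')-q_i(\tau)|\le2|\tau'-\tau|+\xi.\tag{6}$$

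Cell $i$ is *on* if $q_i\ge\frac23+3\eta$, and *off* if $q_i\le\frac23-3\eta$. It may be neither. A vector $o$ is *compatible* at a given time if it equals $1$ on all cells that are on and $0$ on all cells that are off. Cell $i$ is *driven to $v$* if $f_i(o)=v$ for every compatible $o$.

Let $\tau_*\le\infty$ be the first clock time at which an entry of some slow relay exceeds $\eta$.

**Lemma 5.3.** *Let $4\xi\le\tau<\tau_*$.*

*(a) If cell $i$ is on at $\tau$, then $\mathtt b$ leads by $\eta$ at $z_i$ throughout $[\tau-3\xi,\tau]$. If it is off, the same holds for $\mathtt a$.*

*(b) If cell $i$ is driven to $v$ at $\tau$, then $|V(\mathtt w_i)-v|\le3\xi$ at $\tau$.*

*(c) If cell $i$ is driven to $v$ throughout $[\tau,\tau')$, where $\tau'\le\tau_*$, then*
$$|q_i(\tau')-v|\le e^{-\kappa(\tau'-\tau)}|q_i(\tau)-v|+4\xi.\tag{7}$$

*Proof.* (a) Before $\tau_*$, the mean target of $(\mathtt c_i,\mathtt a)$ lies in $[\frac12,\frac12+\frac\eta2]$. The mean target of $(\mathtt c_i,\mathtt b)$ is $\frac34q_i$. By (6), $q_i$ stays within $9\xi$ of $q_i(\tau)$ on $[\tau-4\xi,\tau]$. So (★) gives, throughout $[\tau-3\xi,\tau]$,
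$$\tfrac12-\xi\le Q(z_i,\mathtt a)\le\tfrac12+\tfrac\eta2+\xi,\qquad |Q(z_i,\mathtt b)-\tfrac34q_i(\tau)|\le8\xi.$$
In either case, the lead is at least $\frac94\eta-\frac12\eta-9\xi\ge\eta$.

(b) Since $\nu(D+1)\le\xi$, part (a) and Definition 3.5 apply to every step during $[\tau-2\xi,\tau)$. In these steps, the behavior gives probability at least $\frac12+\theta$ to $\mathtt b$ in the cells that are on at $\tau$, and to $\mathtt a$ in those that are off. The averaged behavior of any window of these steps has the same property at every state.

Consider a probe run under such an averaged behavior. Its completion is independent of its votes. In a cell that is on or off, each vote is correct with conditional probability at least $\frac12+\theta$. By Hoeffding's inequality and (4), a completed probe produces a vector compatible at $\tau$ with probability at least $1-1/M$.

We may therefore apply (★) to $S=\{\mathtt y_i^v\}$, whose mean target is $V(h_v)$. This gives $|V(y_i)-v|\le2\xi$ during $[\tau-\xi,\tau)$. Applying (★) to the junction proves the claim.

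(c) Each entry of a fast relay has target $V(\mathtt w_i)$. By (b) and Lemma 5.2 with $m=\kappa$ and $m'=0$, each such entry satisfies (7). As $v\in\{0,1\}$, the inequality is preserved by maximizing over actions and averaging over relays. ∎

### The pulse

**Lemma 5.4.** *The interval $[0,\tau_*)$ splits into consecutive phases $0,1,2,\dots$, the last of which is cut short if $\tau_*<\infty$, with the following properties.*

*(a) Every phase lasts at most $3/\kappa$. Every complete phase $k\ge1$ lasts at least $\frac15$.*

*(b) In phase $k\ge1$, all cells other than $k-1$, $k$ and $k+1$ are driven to $0$.*

*(c) At every time in a phase $k\ge2$, some cell is on.*

*Proof.* All claims in this proof concern times before $\tau_*$. We show by induction that phase $k\ge1$ begins at a time $s_k$ at which

1. cell $k$ is not off;
2. $q_j\le\frac14$ for $j=k+1,\dots,k+n$;
3. $q_{k-1}\ge\frac23+3\Delta$ if $k\ge2$, and $q_j\le\frac14$ for all $j\ne1$ if $k=1$.

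*Phase 0.* By (6), all $q_j\le9\xi$ up to time $4\xi$. While all cells are off, the only compatible vector is $0$. So cell $1$ is driven to $1$, and the others are driven to $0$ and stay at most $13\xi$ by (7). Let $s_1$ be the first time at which cell $1$ is not off. Since $1-e^{-2}-4\xi>\frac23$, (7) gives $s_1\le4\xi+2/\kappa$. Conditions 1–3 hold at $s_1$.

*The beginning of phase $k$.* During $[s_k,s_k+\Delta]$, (6) shows that cells $k+1,\dots,k+n$ stay below $\frac13$. If $k\ge2$, it also shows that cell $k-1$ stays on, so every compatible vector has head $k-1$ or $k$. If $k=1$, every compatible vector is $0$ or has head $1$. In both cases, cell $k$ is driven to $1$ and property (b) holds. By (7),
$$1-q_k(s_k+\Delta)\le e^{-\kappa\Delta}\bigl(\tfrac13+3\eta\bigr)+4\xi\le\tfrac13-\tfrac{\kappa\Delta}6+3\eta+4\xi\le\tfrac13-5\eta .$$

*The rest of phase $k$.* At time $s_k+\Delta$, cell $k$ is on and cells $k+1,\dots,k+n$ are off. Let $s_{k+1}$ be the first later time at which this fails. Until then, every compatible vector has head $k$. So cells $k$ and $k+1$ are driven to $1$, and all others to $0$. This proves (b) and (c) for phase $k$.

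By (7), up to and including time $s_{k+1}$, we have $q_k\ge\frac23+5\eta-4\xi$ and $q_j\le\frac13+4\xi$ for $j=k+2,\dots,k+n$. So cell $k$ stays on and these cells stay off. The phase can end only because cell $k+1$ ceases to be off, which gives condition 1 at $s_{k+1}$. Applying (6) and (7) to cell $k+1$ yields
$$\tfrac15\le\tfrac12\bigl(\tfrac23-3\eta-\tfrac14-\xi\bigr)\le s_{k+1}-s_k\le\Delta+\tfrac2\kappa,$$
which proves (a).

*The remaining conditions at $s_{k+1}$.* Cell $k$ was driven to $1$ during the whole phase. Hence
$$1-q_k(s_{k+1})\le e^{-\kappa/5}\bigl(\tfrac13+3\eta\bigr)+4\xi\le\tfrac13-\tfrac\kappa{30}+3\eta+4\xi\le\tfrac13-3\Delta,$$
which is condition 3.

For condition 2, let $j\in\{k+2,\dots,k+n+1\}$. The cells excepted in (b) during phases $k+3-n,\dots,k$ lie among $k+2-n,\dots,k+1$. None of them equals $j$ modulo $2n$. If $k\ge n-2$, cell $j$ has therefore been driven to $0$ for the last $n-2$ phases, and
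$$q_j(s_{k+1})\le e^{-\kappa(n-2)/5}+4\xi\le\tfrac14.$$
If $k<n-2$, it has been driven to $0$ since time $4\xi$, and $q_j(s_{k+1})\le13\xi$. ∎

The pulse would die if the slow relays learned the high value of their junction. They do not, because each junction is high for only a small fraction of the time.

**Lemma 5.5.** *We have $\tau_*=\infty$.*

*Proof.* Suppose that $\tau_*<\infty$, and fix an entry of a slow relay of cell $i$. Let $a_t=\alpha_t$ if step $t$ updates this entry, and $a_t=0$ otherwise. Call a phase *exceptional* if its index is $0$ or is congruent to $i-1$, $i$ or $i+1$ modulo $R$. Outside the exceptional phases, the targets of the entry are at most $3\xi$, by Lemmas 5.3(b) and 5.4(b).

Consider a window of clock length $\ell$ before $\tau_*$. It meets at most $5\ell+2$ phases of positive index, and hence at most $15\ell/R+5$ exceptional phases. The rate of the entry lies in $[\kappa/M,2/M]$. So its weight in one phase is at most $7/(\kappa M)$, and its weight in the window is at least $(\kappa\ell-1)/M$. Since $\frac\eta2-3\xi\ge\frac\eta4$, the sum over the window satisfies
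$$\sum_ta_t\Bigl(Y_t-\frac\eta2\Bigr)\le\frac7{\kappa M}\Bigl(\frac{15\ell}R+5\Bigr)-\frac\eta4\cdot\frac{\kappa\ell-1}M\le\frac{36}{\kappa M}\le4\xi .$$
Here we used $R\ge420/(\kappa^2\eta)$ and (4).

The entry starts at $0$. By Lemma A.1, it is at most $\frac\eta2+4\xi<\eta$ at time $\tau_*$. This holds for every entry of every slow relay, which contradicts the definition of $\tau_*$. ∎

We can now prove Theorem 3.6(b). On the event $\{\zeta_0\le\zeta\}$, some cell $i$ is on at every time from phase $2$ onward. By Lemma 5.3(a), every greedy policy then plays $\mathtt b$ at $z_i$. Such a policy cannot pass $\mathtt e_i$, so it wins on the main road with probability at most $\gamma(K+R)=\delta/2$. The start avoids the main road with probability at most $\delta/2$. Thus (2) holds. By (3) and Markov's inequality, $\mathbb P\{\zeta_0\le\zeta\}\ge1-\delta$ whenever $\sum_t\alpha_t^2\le c_0\doteq\delta\zeta^2/C$.

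For general step sizes, choose an even $t_0$ with $\sum_{t\ge t_0}\alpha_t^2\le c_0$. With positive probability, each of the first $t_0/2$ episodes moves to $\mathtt l_1$ and loses there. Then $Q_{t_0}=0$ and a new episode begins. The remaining behavior is still exploiting, since no action leads in $Q_{t_0}$. The case already proved applies to the run from step $t_0$. ∎

## 6 Related work

The algorithm, the notions of rewiring and of quasi-Markov environments, and the analysis for fixed behaviors are due to Eberhard et al. (2026). Majeed and Hutter (2018) proved convergence of ordinary Q-learning under $q_\star$-realizability, so the realizable case of Theorem 3.7(b) is an episodic, committed counterpart of a known result. For Markov environments, Nanda and Chen (2025) give finite-time bounds under time-varying behaviors.

It has long been known that greedy behavior interacts badly with approximation. Gordon (1996) described chattering in SARSA. Perkins and Pendrith (2002) showed that continuous action selection ensures that fixed points exist under partial observability. Young and Sutton (2020) gave aggregation examples in which the learned policy oscillates or converges to the worst policy. Their examples let a frequently visited state dictate the value of a rare one, a device that we also use. Gopalan and Thoppe (2022) analyzed ε-greedy linear Q-learning through differential inclusions, and traced its failures to projected Bellman fixed points with poor greedy policies. The recent preprint *Coarse Learning in Markov Decision Problems* (2026, Theorem 6) exhibits a coarse Q-learning process that almost surely approaches a periodic orbit when its choice rule is sufficiently sensitive.

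Theorem 3.6 goes beyond these examples in two ways. First, every fixed exploring behavior succeeds in our environment. In particular, every table that solves (1) under its own behavior has an optimal greedy policy, so an inspection of these fixed points cannot reveal the failure. Second, one environment defeats a whole class of history-dependent behaviors, with an arbitrarily small prescribed tilt. We know of no earlier example with both properties.

Positive results for smooth exploration require a Lipschitz constant that is small relative to the environment (Perkins and Precup, 2002; Melo et al., 2008). They do not conflict with ours, since we choose the environment after the constant. Theorem 3.7(a) follows the two-timescale principle of Borkar (1997), and our counterexample shows that a constant ratio of timescales is not enough. Unequal update speeds also drive the counterexamples of Oliviers and Vinnicombe (2026) for Monte Carlo exploring starts. The idea of a pulse that circulates in a ring of excitable cells goes back at least to Wiener and Rosenblueth (1946).

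## 7 Conclusion

Rewire-robustness constrains the values in each fixed rewiring. The table of an adaptive agent mixes values from different rewirings, and we have shown that the resulting error can sustain itself forever. The guarantee for Committed Q-learning extends to behaviors that drift by $o(\alpha_t)$ per step, but not to any constant multiple of $\alpha_t$. Quasi-Markov and $q_\star$-realizable environments need no such restriction.

Our environment is very large and its dynamics are slow, so the result limits what can be proved rather than predicting typical runs. Our proofs also use the zero initialization and the global step size of the original algorithm, and exploration probabilities that are bounded below. Step sizes based on visit counts and vanishing exploration rates remain open.

# Appendix

## A Technical lemmas

**Lemma A.1.** *Let $Q_{t+1}=Q_t+a_t(Y_t-Q_t)$ be a scalar recursion with $a_t\in[0,1]$, and let $b\ge0$. If $\sum_{t=s}^{t_1-1}a_t(Y_t-c)\le b$ for all $s\in[t_0,t_1)$, then*
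$$Q_{t_1}-c\le\exp\Bigl(-\sum_{t=t_0}^{t_1-1}a_t\Bigr)(Q_{t_0}-c)_++b.$$

*Proof.* Put $g_t\doteq\prod_{t<s<t_1}(1-a_s)$. Unrolling the recursion gives
$$Q_{t_1}-c=(Q_{t_0}-c)\prod_t(1-a_t)+\sum_tg_ta_t(Y_t-c).$$
The numbers $g_t$ are nonnegative and nondecreasing, and the last one is $1$. By summation by parts, the final sum is a convex combination of the sums in the hypothesis. ∎

For $\lambda\in\Lambda$, let $F_\lambda Q$ be the right-hand side of (1) with $\mu_\lambda$ in place of $\mu_\pi$. The next lemma is a uniform version of the usual contraction property of stochastic shortest path problems (Bertsekas and Tsitsiklis, 1996).

**Lemma A.2.** *Under Assumption 3.1, the operators $F_\lambda$, $\lambda\in\Lambda$, are contractions with a common modulus in a common weighted maximum norm $\|\cdot\|$. Their fixed points $Q^\lambda$ are continuous in $\lambda$.*

*Proof.* The kernels $\mu_\lambda(z'\mid z,\omega)$ have a common support. By compactness, their positive entries are at least some $p>0$.

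Suppose that a nonempty set of features is closed under these kernels for some reactive policy $\rho$. Take a state in one of these features at which a fresh step can occur. Every finite trajectory of $\rho$ from this state is possible under $\lambda$, so it stays in the set. This contradicts Assumption 3.1.

We can therefore number the features $1,\dots,d$, and give $z^\bot$ the number $0$, so that every option leads from feature $j$ to a lower number with probability at least $p$. Let $w_j\doteq1-(p/2)^j$. From feature $j$, the expected weight of the next feature is at most
$$pw_{j-1}+1-p=w_j-(p/2)^j\le\bigl(1-(p/2)^d\bigr)w_j.$$
So each $F_\lambda$ contracts the norm $\max_{j,\omega}|Q(j,\omega)|/w_j$ with modulus $1-(p/2)^d$. Continuity of $Q^\lambda$ follows from that of $F_\lambda$. ∎

**Lemma A.3.** *Let Assumptions 3.1–3.3 hold, and suppose that $\zeta_t\to0$. Let $t_k\to\infty$, and let $Q^\circ$ be a table. Suppose that, for all $h,S>0$, we have $Q^{\lambda_I}\to Q^\circ$ as $k\to\infty$, uniformly over windows $I=[s,s')$ with $s'\le t_k$, $|I|\ge h$ and $|[s,t_k)|\le S$. Then $Q_{t_k}\to Q^\circ$.*

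*Proof.* Let $I=[s,s')$ satisfy $h\le|I|\le2h\le1$, and put $\lambda=\lambda_I$. By Grönwall's inequality, the table moves by at most $Ch(1+\|Q_s\|)$ during $I$. Replacing $Q_t$ by $Q_s$ in each update and applying Lemma 4.2, we get
$$\|Q_{s'}-GQ_s\|\le C(h^2+\zeta_s)(1+\|Q_s\|),$$
where
$$(GQ)(z,\omega)\doteq Q(z,\omega)+|I|\,\mu_\lambda(z,\omega)(F_\lambda Q-Q)(z,\omega).$$
The numbers $\mu_\lambda(z,\omega)$ are bounded away from $0$. By Lemma A.2, $G$ is a contraction with modulus $1-ch$, for a constant $c>0$. Moreover, $\|GQ^\circ-Q^\circ\|\le4h\|Q^\lambda-Q^\circ\|$. Hence
$$\|Q_{s'}-Q^\circ\|\le(1-ch)\|Q_s-Q^\circ\|+4h\|Q^\lambda-Q^\circ\|+C(h^2+\zeta_s)(1+\|Q_s\|).\tag{8}$$

Inequality (8) holds for any table in place of $Q^\circ$. Using the zero table, a small fixed $h$ and large $s$, it gives $\|Q_{s'}\|\le(1-ch/2)\|Q_s\|+Ch$. So the iterates are bounded.

Now apply (8) to $j$ consecutive windows that end at $t_k$ and have lengths in $[h,2h]$. These exist for large $k$. We obtain
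$$\limsup_k\|Q_{t_k}-Q^\circ\|\le C'\{(1-ch)^j+h\},$$
where $C'$ does not depend on $j$ or $h$. Let $j\to\infty$ and then $h\to0$. ∎

## B Proofs

**Proof of Lemma 5.2.** Let $a_t=\alpha_t$ if step $t$ updates the entry, and $a_t=0$ otherwise. Put $c'\doteq c+m'/m$, and consider a window of clock length $\ell$ within the interval.

For the updates from $S$, replacing the targets by the mean targets costs at most $C\zeta$. These updates have weight at least $m\ell-C\zeta$, and their mean targets are at most $c'-m'/m$. The other updates have weight at most $m'\ell+C\zeta$ and satisfy $Y_t-c'\le1$. Hence
$$\sum_ta_t(Y_t-c')\le-\frac{m'}m\,m\ell+m'\ell+C\zeta=C\zeta.$$
Over the whole interval, $\sum_ta_t\ge m(\tau'-\tau)-C\zeta$. Lemma A.1 now gives the upper bound, by the choice of $\zeta$. For the lower bound, apply the same argument to $1-Q$ and $1-Y_t$. ∎

**Proof of Theorem 3.7.** We work on the almost sure event $\zeta_t\to0$.

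(a) Every subsequence of $(t_k)$ has a further subsequence along which $\pi_{t_k-1}$ converges to some $\pi\ge\varepsilon$. As the sequence is settled, $\lambda_I\to\pi\circ\varphi$ uniformly over the windows in Lemma A.3. Lemmas A.2 and A.3 show that $Q_{t_k}$ and $Q^{\pi_{t_k-1}}$ both converge to $Q^\pi$ along this subsequence. This proves the first claim.

If a policy is greedy for infinitely many $Q_{t_k}$, the same argument shows that it is greedy for some $Q^\pi$. It is then optimal by Theorem 3.4. There are finitely many policies, so the second claim follows.

(b) We show that there is a table $Q^\circ$, equal to $Q^\pi$ for every fixed $\pi$, such that $Q^{\lambda_I}\to Q^\circ$ uniformly over windows of length at least $h$, as their starting step tends to infinity. Lemma A.3 then gives $Q_t\to Q^\circ$, and optimality follows as in (a).

Suppose that $q_\star(x,u)=Q^\circ(\varphi(x),u)$. Averaging the Bellman optimality equation over the states of a feature gives $F_\lambda Q^\circ=Q^\circ$. Thus $Q^\lambda=Q^\circ$ for every $\lambda\in\Lambda$.

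Suppose instead that $\mathcal E$ is quasi-Markov, and let $Q^\circ$ be the common value of the $Q^\pi$. At a fresh step, condition on the earlier states, on all of the agent's information, and on $\omega_t$. The state $x_t$ then has distribution $\sigma_{z_t}$. Let $E_I(x,\omega)$ and $E_I(z,\omega)$ be the weights of the fresh steps that draw $\omega$ in state $x$ and in feature $z=\varphi(x)$. Including the corresponding noise sums, we obtain
$$\lambda_I(\omega\mid x)E_I(x)\approx E_I(x,\omega)\approx\sigma_z(x)E_I(z,\omega),\qquad E_I(x)\approx\sigma_z(x)E_I(z).$$
If $\sigma_z(x)>0$, the formula for $E_I(x)$ in the proof of Lemma 4.2, together with that lemma, shows that $E_I(x)$ is bounded away from $0$ on late windows of length at least $h$. Hence $\lambda_I(\omega\mid x)-E_I(z,\omega)/E_I(z)\to0$.

So, on the states where options can be drawn, $\lambda_I$ approaches the set of behaviors that depend only on the feature. Its values on other states do not affect $\mu_{\lambda_I}$. Uniform continuity of $\lambda\mapsto Q^\lambda$ now gives $Q^{\lambda_I}\to Q^\circ$. ∎
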